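# Hybrid Reinforcement Learning without a Bias Bound: Minimax Regret in Tabular MDPs with Unknown Transition Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hybrid reinforcement learning in tabular MDPs when nothing is known about the shift between the offline source and the online target. Existing methods either need prior information on the shift or give up the worst-case rate of online learning, and impossibility results for bandits suggest that this is unavoidable. We show that it is avoidable in MDPs. A single algorithm has the minimax online regret $\tilde O(\sqrt{H^3SAK})$ on every instance. Up to a lower-order term, and for all $m$ simultaneously, its regret is also

$$\tilde O\Big(H\sqrt{C(m+1)K}+KH^2\nu_{(m+1)}+KH\sqrt{H/\tau_*}\Big).$$

Here $C\le SAH$ is the coverability of the target, $\nu_{(m+1)}$ is the $(m+1)$-th largest transition bias, and $\tau_*$ measures the amount of offline data. The algorithm knows neither $C$ nor the biases. We prove matching lower bounds, characterize the trade-off between regret under accurate and inaccurate sources, and show that an accurate source reduces the cost of certifying an $\epsilon$-optimal policy from $H^3SA/\epsilon^2$ to $H^2\sqrt{C\cdot SAH}/\epsilon^2$ episodes.

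## 1 Introduction

Hybrid reinforcement learning (RL) combines interaction with a target environment and offline data from a source environment. The source is often a simulator or an older version of the system, so its transitions may be wrong. The learner should profit from the source when it is accurate and lose nothing when it is not.

Wu et al. (2026) pursue this goal in tabular MDPs by giving the learner a valid upper bound on the bias of every transition. Such a bound is hard to obtain before the target has been explored. Without it, their model selection scheme has the worst-case guarantee $\tilde O(H^2SA\sqrt K)$, against $\tilde O(H\sqrt{SAK})$ for online learning in their model. They leave open whether the online rate can be retained.

The available evidence points to a negative answer. In multi-armed bandits, a gain from data of unknown bias must be paid for in the worst case (Lattimore, 2015; Cheung and Lyu, 2024). Qu et al. (2025) give a worst-case obstruction for MDPs. Prior knowledge of the shift is therefore commonly treated as necessary. We revisit the question:

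> *With no information about the shift, how much can offline data help a learner that must remain minimax optimal on every target?*

The answer is governed by the coverability $C$ of the target. In a bandit, $C$ equals the number of arms and nothing can be gained. In an MDP, $C$ can be as small as $AH$, regardless of the number of states. One policy then visits many state-action pairs, and testing the source on all of them jointly is much cheaper than learning them separately. Our contributions are as follows.

- We design AUDIT-VI, which keeps the minimax online rate and replaces $SAH$ by $C$ in the regret when the source is accurate. It adapts to small shifts everywhere, to arbitrary shifts on an unknown set, and to arbitrary offline sample counts. No separability or reachability condition is needed.
- We prove that its regret is minimax optimal, up to logarithms and a lower-order term. We also determine the Pareto frontier between regret under accurate and shifted sources.
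- We give a best policy identification algorithm that is correct for every source and stops early for accurate ones, with a matching lower bound.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Regret, any source | $H\sqrt{XK}$ | $H\sqrt{XK}$ |
| Regret, bias at most $\nu$ outside $m\ge1$ triples | $H\sqrt{CmK}+KH^2\nu+KH\sqrt{H/\tau_*}$ | the same, capped at $H\sqrt{XK}$ |
| Regret, exact source, subject to row 1 | $H\sqrt{CK}$ | $H\sqrt{CK}$ |
| Episodes to certify a policy, exact source | $H^2\sqrt{CX}/\epsilon^2$ | $H^2\sqrt{CX}/\epsilon^2$ |

*Table 1: Results with $X=SAH$, omitting logarithms and lower-order terms. The last two lower bounds assume $\lfloor X/C\rfloor\ge A^2/4$, which always holds for $A=2$.*

These results are statistical. One planning step searches over deterministic policies, and we do not claim polynomial running time.

## 2 Related Work

### 2.1 Online RL

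The minimax regret with step-dependent transitions is $\tilde\Theta(\sqrt{H^3SAK})$ for $K\ge SAH$ (Domingues et al., 2021; Zhang et al., 2024). Xie et al. (2023) introduced coverability for online RL. Small coverability alone does not improve the tabular rate, as Theorem 4 shows. Our update uses a reference value function, as in Sidford et al. (2018). Re-estimating gaps in each round without eliminating policies follows Gupta et al. (2019).

### 2.2 Hybrid RL

Wu et al. (2026) and Zhang and Sinclair (2026) assume a known upper bound on the shift. Qu et al. (2025) assume reachability and a known lower bound on every nonzero shift. Golowich and Moitra (2022) use untrusted predictions of $Q^*$, and their worst-case bound grows by the factor that good predictions save. We borrow their idea of projecting a prediction onto a confidence interval.

### 2.3 Hybrid Bandits and Testing

The closest positive result is due to Cutkosky et al. (2022). For linear bandits on the unit ball, they use a hint at no worst-case cost by estimating the norm of its error. Their method relies on the geometry of the ball.

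Our test combines the classical quadratic test (Ingster and Suslina, 2003) with sampling at several precision levels, an idea of Levin (1987). Related testing problems are studied by Levi et al. (2013) and Canonne et al. (2022). In our setting samples are obtained only through policies, each sample costs regret, and the test must control the error of every policy.

## 3 Preliminaries

### 3.1 Episodic Tabular Markov Decision Processes

The target MDP has $S$ states, $A$ actions and horizon $H$, all at least 2. Let $\mathcal X$ be the set of *triples* $x=(h,s,a)$, and let $X=SAH$. The rewards $r(x)\in[0,1]$ and the initial distribution $\rho$ are known. The transitions $P_x$ are unknown and may depend on $h$.

For $V=(V_h)$ with $V_{H+1}=0$, we write $P_xV$ and $\mathbb V_x(V)$ for the mean and variance of $V_{h+1}(s')$ under $s'\sim P_x$. Let $d^\pi(x)$ be the probability that a Markov policy $\pi$ visits $x$, and let $\langle d,f\rangle=\sum_xd(x)f(x)$. The *coverability* of the target, summed over steps, is

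$$C=\sum_{x\in\mathcal X}\max_\pi d^\pi(x)\in[AH,\;X].$$

### 3.2 Hybrid RL with Unknown Bias

For each $x$, the learner holds a fixed number $N_x\ge0$ of independent samples from a source kernel $P^{\rm src}_x$. An *exact* source has $P^{\rm src}=P$ and $N_x=\infty$ for all $x$.

The biases $\nu_x=\|P_x-P_x^{\rm src}\|_1$ are unknown. We sort them as $\nu_{(1)}\ge\dots\ge\nu_{(X)}$ and set $\nu_{(X+1)}=0$. As in Cheung and Lyu (2024) and Wu et al. (2026), the counts are summarized by the level $\tau_*\ge KH/X$ that solves

$$\sum_x(\tau_*-N_x)_+=KH.$$

### 3.3 Learning Objectives

Let $\mathrm{gap}(\pi)=V_1^*(\rho)-V_1^\pi(\rho)$. In regret minimization, the learner plays $\pi^1,\dots,\pi^K$ and pays $\mathrm{Regret}(K)=\sum_k\mathrm{gap}(\pi^k)$. In best policy identification, it decides when to stop and must return $\hat\pi$ with $\mathrm{gap}(\hat\pi)\le\epsilon$ with probability at least $1-\delta$.

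## 4 Algorithm and Theoretical Results

Let $L=\lceil c_0\log(XK/\delta)\rceil$ for a large universal constant $c_0$. For best policy identification, replace $K$ by $1/\epsilon$. Define

$$\Gamma=S^2AH^4,\qquad T_0=L^{10}\,\Gamma/H.$$

We split the source samples of each triple into $L$ folds of size $\lfloor N_x/L\rfloor$.

### 4.1 A Unified Auditing Round

Both of our algorithms repeat one procedure. It takes a current estimate $Q$, a length $T$, a budget $D\le X$ and a parameter $\zeta>0$. It spends the regret needed to learn $D$ triples, and tests whether the source can be used for the others.

**Algorithm 1: AUDIT$(Q,T,D,\zeta)$.**

Set $V_h(s)=\max_aQ(h,s,a)$, $\Delta(x)=V_h(s)-Q(x)$, $\gamma=H\sqrt{D/T}$ and $\bar\zeta=\min\{1,\zeta\}$. Let $\mathcal U$ consist of the $\lfloor D\rfloor$ triples with the smallest $N_x$. Let $\tilde P$ be the empirical kernel of an unused source fold, chosen arbitrarily where the fold is empty.

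**Step 1 (explore).** For $t=1,\dots,T$, let $n_t$ be the counts collected in this step before episode $t$, and set

$$\underline P_{t,x}(s')=\frac{[n_t(x,s')-2HL]_+}{(1+\frac1{2H})\max\{1,n_t(x)\}},\qquad b_t(x)=L^3\,\frac{SH^3+\mathbf 1\{x\in\mathcal U\}H^2/\gamma}{n_t(x)+1}.$$

Let $\mu_t^\pi$ be the occupancy of $\pi$ under the sub-stochastic kernel $\underline P_t$. Play a policy $\pi_t$ attaining $J_t=\max_\pi\langle\mu^\pi_t,b_t-\Delta\rangle$.

Afterwards, write $n,b,\mu^\pi,J$ for these quantities at a time $t$ minimizing $J_t$. Call $x$ *active* if $n(x)\ge HL^2$. For active $x$, let $\sigma_x$ be the smallest power of two whose square is at least $H$ plus the sample variance of $V$ over these $n(x)$ samples. Set $\sigma_x=0$ otherwise.

**Step 2 (group).** Consider all $g=2^i\gamma\le2H^2$ and $q=2^{-j}\ge\gamma/(XH)$ with integers $i,j\ge0$, and all positive values $\sigma$ taken by $\sigma_x$. For each $(g,\sigma,q)$, define

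$$\Pi_g=\{\pi\text{ deterministic}:\langle\mu^\pi,\Delta\rangle\le g\},\qquad Z_\pi=\{x\notin\mathcal U:\sigma_x=\sigma,\ q\le\mu^\pi(x)<2q\}.$$

Partition $\bigcup_{\pi\in\Pi_g}Z_\pi$ greedily. That is, repeatedly choose $\pi\in\Pi_g$ whose $Z_\pi$ contains the most unassigned triples, and make those triples a *group* $G$ with policy $\pi_G=\pi$.

For a power of two $z$, the groups with $z\le|G|<2z$ form the *cell* $(g,\sigma,q,z)$. For a cell with $I\ge1$ groups and union $E$, set

$$k=\frac{qz\gamma T}{g|E|},\qquad u=\frac{L\sigma}{\sqrt k},\qquad \eta=\frac{L^3\bar\zeta\sigma\gamma}{H^{3/2}},\qquad \omega=\frac{DH^2}{\sigma^2q|E|}.$$

For a power of two $\ell$, put $u_\ell=u/\sqrt\ell$ and $k_\ell=\lceil\max\{\ell k,HL\}\rceil$. The *levels* of the cell are the powers of two $\ell\le I$.

**Step 3 (sample).** Replay $\pi_1,\dots,\pi_T$. For each cell and level $\ell$, select each group independently with probability $\min\{1,L/\ell\}$. For each selected $G$, play $\pi_G$ for $\lceil16\ell k/q\rceil$ episodes. Steps 4 and 5 use the pooled samples of this step.

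**Step 4 (test).** Let $x$ lie in a group selected at level $\ell$. Split its first $2k_\ell$ samples into two halves, and let $\hat\theta_x^i$ be $\tilde P_xV$ minus the average of $V$ over half $i$. Let $Y_x$ be $\hat\theta^1_x\hat\theta^2_x/u_\ell^2$ clipped to $[-9,9]$. *Accept* if, for every cell and level:

- **(T1)** $\omega\ge\zeta^{-2}$.
- **(T2)** At most $\omega$ triples in the selected groups have $|\hat\theta_x^1|>\eta+u_\ell$.
- **(T3)** Every selected group has $\sum_{x\in G}Y_x\le L\sqrt z+9\omega+18z\eta^2/u_\ell^2$.

**Step 5 (update).** For active $x$, let $k(x)$ be the maximum of $\lfloor n(x)/5\rfloor$ and the numbers $k_1$ of all cells containing $x$. Let $\hat P_x$ be the empirical law of its first $k(x)$ samples. Let $v(x)$ be the projection of $\tilde P_xV$ onto the interval $\hat P_xV\pm3\sigma_x\sqrt{L/k(x)}$. For $h=H,\dots,1$, set

$$Q'(x)=r(x)+v(x)+\hat P_x(V'-V),\qquad V'_h(s)=\max_aQ'(h,s,a),$$

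with $Q'(x)$ clipped to $[0,H-h+1]$, and with $Q'(x)=0$ for inactive $x$. Return $Q'$ and the test outcome.

In a cell, $u$ is the noise level, $\eta$ is the tolerated source error, and $\omega$ is the tolerated number of larger errors. Test (T3) detects errors that are concentrated in a few groups, even if each error is below the noise level. Test (T2) detects errors spread over many groups, by inspecting a few groups closely.

### 4.2 AUDIT-VI for Regret Minimization

**Algorithm 2: AUDIT-VI$(\zeta)$.** Start with $Q=0$, $T=T_0$ and $D=\min\{X,\,8KH/\tau_*+1/K\}$. Call AUDIT$(Q,T,D,\zeta)$ repeatedly until $K$ episodes have been played.

- After acceptance, replace $Q$ by $Q'$ and double $T$.
- After rejection, replace $D$ by $\min\{2D,X\}$.

**Theorem 1.** Run AUDIT-VI$(1)$ if $\Gamma\le\sqrt{H^3SAK}$, and otherwise run the online algorithm of Zhang et al. (2024). For every source and target, with probability at least $1-\delta$,

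$$\mathrm{Regret}(K)\le\tilde O\left(\min\left\{\sqrt{H^3SAK},\ \min_{0\le m\le X}\Big[H\sqrt{C(m+1)K}+KH^2\nu_{(m+1)}\Big]+KH\sqrt{\frac H{\tau_*}}+\Gamma\right\}\right).$$

**Remark 1.** The proof is in Appendix C. At $m=0$, the terms $KH^2\nu_{(1)}$ and $KH\sqrt{H/\tau_*}$ are unavoidable even with a valid bias bound (Appendix E). Apart from $\Gamma$, not knowing the bias therefore costs only an additive $H\sqrt{CK}$.

For example, if all initial and transition probabilities are $O(1/S)$, then $C=O(AH)$. An accurate source then removes $S$ from the leading term. For bandits, $C=X$, which agrees with the known impossibility results.

Larger $\zeta$ places more trust in the source.

**Theorem 2.** For $\zeta\ge1$, with probability at least $1-\delta$, AUDIT-VI$(\zeta)$ satisfies, for all $0\le m\le X$,

$$\mathrm{Regret}(K)\le\tilde O\left(\frac{H\sqrt{CK}}\zeta+\zeta H\sqrt{K\min\{Cm,X\}}+KH^2\nu_{(m+1)}+KH\sqrt{\frac H{\tau_*}}+\Gamma\right).$$

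Wu et al. (2026) consider time-homogeneous transitions, for which the online rate is smaller by $\sqrt H$. This smaller rate can also be retained.

**Corollary 1.** Suppose both kernels and the reward are time-homogeneous, and define $\nu_{(m)}$ and $\tau_*$ over pairs $(s,a)$. There is an algorithm, given no bias bound, that with probability at least $1-\delta$ satisfies, for all $0\le m\le SA$,

$$\mathrm{Regret}(K)\le\tilde O\left(\min\left\{H\sqrt{SAK},\ \sqrt H\Big[H\sqrt{C(m+1)K}+KH^2\nu_{(m+1)}+KH\sqrt{H/\tau_*}\Big]\right\}+\Gamma\right).$$

**Remark 2.** Both results are proved in Appendix C. We do not claim that the extra $\sqrt H$ in the second branch of Corollary 1 is necessary.

### 4.3 AUDIT-BPI for Best Policy Identification

**Algorithm 3: AUDIT-BPI.** Start with $Q=0$, $\epsilon'=H/2$ and $D=\min\{X,\,1+\Gamma\epsilon/H^2\}$. For a large universal constant $c_1$, repeatedly call AUDIT with

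$$\zeta=\sqrt{D/X},\qquad T=\big\lceil L^{c_1}(H^2D/\epsilon'^2+\Gamma/\epsilon')\big\rceil.$$

- After acceptance, replace $Q$ by $Q'$. Return its greedy policy if $\epsilon'\le\epsilon/4$, and otherwise halve $\epsilon'$.
- After rejection, replace $D$ by $\min\{2D,X\}$.

**Theorem 3.** Let $\epsilon\in(0,1]$, and sort the counts as $N_{(1)}\le\dots\le N_{(X)}$. For every source and target, with probability at least $1-\delta$, AUDIT-BPI returns an $\epsilon$-optimal policy and, for all $0\le m,j<X$, uses at most

$$\tilde O\left(\frac{H^2}{\epsilon^2}\min\left\{X,\ \sqrt{CX}+Cm+j+X\,\frac{H^4\nu_{(m+1)}^2+H^3/N_{(j+1)}}{\epsilon^2}\right\}+\frac\Gamma\epsilon\right)$$

episodes.

**Remark 3.** The proof is in Appendix D. The gain disappears when the bias reaches order $\epsilon/H^2$. This is the scale at which the lower bound of Qu et al. (2025) applies.

## 5 Lower Bound

Throughout this section, $S\ge4$, $H\ge4\log_2S$ and $4AH\le C\le X$. A source–target pair is *$C$-coverable* if its target has coverability at most $C$.

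### 5.1 Regret Minimization

**Theorem 4 (Minimax Regret Lower Bound).** Let $K\ge X$, $m\ge1$, $\nu\ge0$ and $N_x=N$ for all $x$. For every algorithm, even one that knows $(C,m,\nu)$, some $C$-coverable pair with $\nu_{(m+1)}\le\nu$ has

$$\mathbb E[\mathrm{Regret}(K)]\ge\Omega\Big(\min\Big\{\sqrt{H^3SAK},\ H\sqrt{CmK}+KH^2\nu+KH\sqrt{H/\tau_*}\Big\}\Big).$$

**Theorem 5 (Trade-off Lower Bound).** Suppose $M:=\min\{m,\lfloor X/C\rfloor\}\ge A^2/4$, and give the algorithm the source kernel. Let $B$ be its worst expected regret over unshifted $C$-coverable pairs. Let $R$ be its worst expected regret over $C$-coverable pairs shifted on at most $m$ triples. Then

$$R\ge\Omega\Big(\min\Big\{HK,\ H^2KC\sqrt M/B\Big\}\Big).$$

**Remark 4.** The proofs are in Appendices E and F. The first two terms of Theorem 2 have product of order $H^2KC\sqrt M$. Varying $\zeta$ therefore traces the Pareto frontier, up to logarithms and $\Gamma$.

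With $m=X$ and $K$ large, any algorithm with worst-case regret $\tilde O(\sqrt{H^3SAK})$ must pay $\tilde\Omega(H\sqrt{CK})$ on some exact source.

### 5.2 Best Policy Identification

**Theorem 6 (Sample Complexity Lower Bound).** Suppose $\lfloor X/C\rfloor\ge A^2/4$ and $\epsilon\le H/192$. Consider an algorithm that returns an $\epsilon$-optimal policy with probability at least $0.9$ on every $C$-coverable pair. On some such pair with an exact source, it uses $\Omega(H^2\sqrt{CX}/\epsilon^2)$ episodes in expectation.

**Remark 5.** The proof is in Appendix F. The bound matches the leading term of Theorem 3 for an exact source.

## 6 Conclusion

A bias bound is not needed to benefit from shifted offline data while keeping the minimax online rate. The additional regret is $H\sqrt{CK}$ up to logarithms and a lower-order term, and the bandit impossibility is the case of maximal coverability. It remains open whether these rates can be attained in polynomial time, and whether the term $S^2AH^4$ can be made linear in $S$.

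## Appendix A. Notations and Standard Tools

Below, $c$ denotes universal constants that do not depend on $c_0$. Hence $c/L$ can be made as small as needed. In Appendices B–D, $f\lesssim g$ means $f\le L^cg$. Each algorithm makes at most $L$ calls to AUDIT, and each of $g,\sigma,q,z,\ell$ takes at most $L$ values.

Besides the Hoeffding and Chernoff bounds, we use three standard inequalities. Each fails with probability at most $2e^{-L}$.

- **Bernstein.** The mean of $n$ i.i.d. variables with variance $v$ and range $R$ deviates from its expectation by at most $\sqrt{2vL/n}+RL/n$.
- **Maurer and Pontil (2009, Theorem 10).** Their sample standard deviation is within $R\sqrt{2L/(n-1)}$ of $\sqrt v$.
- **Martingale Chernoff.** Adapted variables $W_t\in[0,1]$ with conditional means $w_t$ satisfy $\frac12\sum_t w_t-L\le\sum_t W_t\le2\sum_t w_t+L$.

For an estimate with $Q(h,s,a)\in[0,H-h+1]$, define

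$$\mathcal E(x)=Q(x)-r(x)-P_xV,\qquad \mathrm{err}(Q)=\max_\pi\Big\{\langle d^\pi,|\mathcal E|\rangle-\tfrac12\mathrm{gap}(\pi)\Big\}\ge0.$$

The objective is affine in $d^\pi$, so a deterministic policy attains the maximum. Note that $|\mathcal E|\le H$ and $\mathrm{err}(0)\le H$.

## Appendix B. Proof for the Guarantee of One Round

### B.1 Useful Lemmas

**Lemma 1.** Let $\varepsilon=\mathrm{err}(Q)$, and let $\hat\pi$ be greedy for $Q$. Then $\mathrm{gap}(\hat\pi)\le4\varepsilon$, and every $\pi$ satisfies

$$\langle d^\pi,\Delta\rangle\le\tfrac32\mathrm{gap}(\pi)+2\varepsilon,\qquad \mathrm{gap}(\pi)\le2\langle d^\pi,\Delta\rangle+16\varepsilon,$$

$$\langle d^\pi,\mathbb V(V^*)\rangle\le2H^2,\qquad\langle d^\pi,\mathbb V(V-V^*)\rangle\le6H(\mathrm{gap}(\pi)+\varepsilon).$$

*Proof.* Telescoping gives $V_1(\rho)-V_1^\pi(\rho)=\langle d^\pi,\Delta+\mathcal E\rangle$. Subtracting the same identity for $\hat\pi$ gives

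$$\mathrm{gap}(\pi)-\mathrm{gap}(\hat\pi)=\langle d^\pi,\Delta+\mathcal E\rangle-\langle d^{\hat\pi},\mathcal E\rangle.$$

Taking $\pi=\pi^*$ yields $\mathrm{gap}(\hat\pi)\le\frac12\mathrm{gap}(\hat\pi)+2\varepsilon$. The next two claims follow by bounding both $\mathcal E$ terms through the definition of $\varepsilon$.

If $|f|\le H$ and $f_{H+1}=0$, then

$$\langle d^\pi,\mathbb V(f)\rangle\le\mathbb E^\pi\sum_h\big[f_h(s_h)^2-(P_{x_h}f)^2\big]\le2H\,\mathbb E^\pi\sum_h|f_h(s_h)-P_{x_h}f|.$$

Let $\Delta^*=V^*-Q^*$, so that $\langle d^\pi,\Delta^*\rangle=\mathrm{gap}(\pi)$. For $f=V^*$, the last expectation is $\langle d^\pi,r+\Delta^*\rangle\le H$. For $f=V-V^*$, it is at most $\langle d^\pi,\Delta+|\mathcal E|+\Delta^*\rangle\le3\,\mathrm{gap}(\pi)+3\varepsilon$. ∎

For the rest of this appendix, fix a round with $\mathrm{err}(Q)\le H$ and $T\ge T_0$. The source error is

$$\theta_x=(\tilde P_x-P_x)V.$$

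Call a triple of a cell *$\ell$-bad* if $|\theta_x|>\eta+2u_\ell$.

**Lemma 2 (Good events).** Given the past, the following hold with probability at least $1-\delta/L$.

1. Whenever $n_t(x)\ge1$, we have $\big|\frac{n_t(x,s')}{n_t(x)}-P_x(s')\big|\le\frac{P_x(s')}{2H}+\frac{2HL}{n_t(x)}$. Also, $\sum_t\frac{d^{\pi_t}(x)}{n_t(x)+1}\le3L$ for all $x$.
2. Every active $x$ has $\mathbb V_x(V)\le2\sigma_x^2$ and $\sigma_x^2\le c(\mathbb V_x(V)+H)$.
3. Every active $x$ has $|\theta_x|\le2H\nu_x+cL\sigma_x/\sqrt{N_x}+cHL^2/N_x$.
4. In each cell, at most $2LI/\ell$ groups are selected at level $\ell$. For all powers of two $\ell\le X$ and $j\le I$, at least $j/\min\{j,\ell\}$ of the $j$ groups with the most $\ell$-bad triples are selected at level $\min\{j,\ell\}$. Ties are broken by a fixed rule.
5. Step 3 supplies all samples required in Steps 4 and 5.
6. At level $\ell$, $|\hat\theta_x^i-\theta_x|\le u_\ell$. The interval in Step 5 contains $P_xV$. Moreover,
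$$|(\hat P_x-P_x)(V'-V)|\le\sqrt{2\mathbb V_x(V'-V)L/k(x)}+2HL/k(x).$$
7. For a group $G$ selected at level $\ell$, with $y_x=\min\{1,\theta_x^2/u_\ell^2\}$,
$$\sum_Gy_x-L\sqrt z\le\sum_GY_x\le9\sum_Gy_x+L\sqrt z.$$

*Proof.* For each of Steps 1 and 3, draw in advance an independent i.i.d. sequence from every $P_x$, to be revealed on successive visits. We define the statistics on these sequences. Each event below fails with probability at most $ce^{-L/8}$. There are polynomially many events in $X,T,L$, so a union bound suffices.

*Items 1 and 2.* The first inequality is Bernstein's. For the second, apply martingale Chernoff to $\mathbf 1\{\text{episode }t\text{ visits }x\}/(n_t(x)+1)$, whose sum is at most $1+\ln T$. Item 2 follows from the Maurer–Pontil bound, whose error is at most $\sqrt H$ for active triples.

*Item 3.* The claim is trivial if $N_x<L$. Otherwise, the fold has $N'\ge N_x/(2L)$ samples and is independent of $V$. The source variance of $V$ is at most $\mathbb V_x(V)+H^2\nu_x$. Apply Bernstein's inequality together with $|(P_x^{\rm src}-P_x)V|\le H\nu_x$ and $\sqrt{2H^2\nu_xL/N'}\le H\nu_x+HL/N'$.

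*Item 4.* Selection is independent of $\theta$ given the groups, so Chernoff bounds apply. In the second claim, either all groups are selected or the mean is $L$ times the required number.

*Item 5.* Martingale Chernoff, applied to Step 1 and to the replay, shows that the replay visits an active $x$ at least $(n(x)-5L)/4\ge n(x)/5\ge2HL$ times. It remains to treat selected groups with $\ell k>HL$. Item 1 gives $\underline P_t\le P$, so $d^{\pi_G}\ge q$ on $G$. Each $x\in G$ is thus visited at least $8\ell k-L\ge2k_\ell$ times. Every group is selected at level 1, which covers Step 5.

*Item 6.* Since $\sigma_x^2\ge H$, an average of $V$ over $n'\ge HL$ samples has error at most $3\sigma_x\sqrt{L/n'}$. This gives the first two claims. Given Steps 1 and 2 and the source fold, $V'_{h+1}$ depends only on the sequences at steps after $h$. Bernstein's inequality then gives the third.

*Item 7.* Condition on Steps 1 and 2 and the source fold. Suppose $|\theta_x|\le2u_\ell$. The unclipped product has mean $\theta_x^2/u_\ell^2\in[y_x,4y_x]$. It is clipped with probability at most $4e^{-L}$, and its magnitude is at most $HT$ because $\ell k\le T$.

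If $|\theta_x|>2u_\ell$, then $Y_x\in[1,9]$ except with probability $4e^{-L}$. In both cases,

$$y_x-1/X\le\mathbb EY_x\le9y_x+1/X.$$

The $Y_x$ are independent and bounded, so Hoeffding's inequality completes the proof. ∎

We work on these events from now on. Lemma 1, item 2 and Cauchy–Schwarz give, for every $\pi$,

$$\sum_xd^\pi(x)\sigma_x^2\le cH^2,\qquad\sum_xd^\pi(x)\sigma_x\le cH^{3/2}.\tag{1}$$

**Lemma 3 (Exploration).** For all $\pi$, $t$ and $f:\mathcal X\to[0,H]$,

$$\mu_t^\pi\le d^\pi,\qquad\langle d^\pi,f\rangle\le3\langle\mu_t^\pi,f+b_t/L\rangle,\qquad\langle\mu^\pi,b\rangle\le\langle\mu^\pi,\Delta\rangle+J.\tag{2}$$

Moreover, $J\le3L^4(\gamma+\Gamma/T)\le H$ and $\sum_t\langle d^{\pi_t},\Delta\rangle\lesssim\gamma T+\Gamma$.

*Proof.* Put $\lambda=\frac{2H+1}{2H-1}$. Item 1 gives $\underline P_t\le P\le\lambda\underline P_t+8HL/n_t$ entrywise. Hence every $U$ with values in $[0,H^2]$ satisfies

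$$P_xU\le\lambda\underline P_{t,x}U+H^2\min\{1,8SHL/n_t(x)\}\le\lambda\underline P_{t,x}U+b_t(x)/L.$$

Apply this to the value function of $\pi$ with reward $f$, unroll, and use $\lambda^{H-1}\le3$. This proves the first two parts of (2). The third is the definition of $J$.

Since $|\mathcal U|H^2/\gamma\le\gamma T$, item 1 gives

$$TJ\le\sum_t\langle d^{\pi_t},b_t\rangle\le3L^4(\gamma T+\Gamma).$$

The bound $J\le H$ follows from $T\ge T_0$. The greedy policy shows that $J_t\ge0$, so $\langle\mu_t^{\pi_t},\Delta\rangle\le\langle\mu_t^{\pi_t},b_t\rangle$. By (2), $\langle d^{\pi_t},\Delta\rangle\le6\langle d^{\pi_t},b_t\rangle$. Summing over $t$ finishes the proof. ∎

**Lemma 4 (Cells).** Every cell satisfies $|Z_\pi\cap E|<2z$ for all $\pi\in\Pi_g$, and

$$\omega\ge\frac D{8C},\qquad\frac z\omega\le\frac{cX}D,\qquad q^2zu^2=\frac{L^2g\gamma}\omega,\qquad\frac{z\eta^2}{u^2}\lesssim\zeta^2\omega.\tag{3}$$

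*Proof.* All of $E$ was unassigned when the first group of the cell was chosen. The greedy rule then gives the first claim.

We have $q|E|\le\sum_{x\in E}\max_\pi d^\pi(x)\le C$ and $\sigma^2\le8H^2$, which bounds $\omega$. Applying (1) to any $\pi_G$ gives $qz\sigma^2\le cH^2$ and $qz\eta\lesssim\zeta\gamma$. The former bounds $z/\omega$. The identity follows from the definitions and $H^2/T=\gamma^2/D$. Finally,

$$\frac{z\eta^2}{u^2}=\frac{(qz\eta)^2}{q^2zu^2}\lesssim\frac{\zeta^2\omega\gamma}{g}\le\zeta^2\omega.\qquad∎$$

The next lemma is the main step. It limits the number of source errors even at scales far below the noise level $u$.

**Lemma 5 (Soundness).** If the round accepts, then for every cell and every power of two $\ell$, the number $M_\ell$ of $\ell$-bad triples satisfies

$$M_\ell\lesssim\ell(\sqrt z+\omega)+\ell^2\zeta^2\omega.$$

*Proof.* We may assume $\ell\le X$. Let $M^{(1)}\ge\dots\ge M^{(I)}$ be the numbers of $\ell$-bad triples in the groups. Splitting this list into dyadic blocks gives a power of two $j\le I$ with $jM^{(j)}\ge M_\ell/L$.

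*Case 1: $j\ge\ell$.* By item 4, at least $j/\ell$ of the first $j$ groups are selected at level $\ell$. By item 6, all their $\ell$-bad triples are counted in (T2). Hence $M_\ell/(L\ell)\le\omega$.

*Case 2: $j<\ell$.* By item 4, one of the first $j$ groups is selected at level $j$. At that level, each of its $\ell$-bad triples has $y_x\ge u_\ell^2/u_j^2=j/\ell$. Item 7 and (T3) give

$$\frac{M_\ell}{L\ell}\le\sum_Gy_x\le2L\sqrt z+9\omega+18j\,\frac{z\eta^2}{u^2}.$$

Now use $j<\ell$ and (3). ∎

### B.2 The Guarantee

For $m<X$, define

$$\psi_m=H^2\nu_{(m+1)}+\sqrt{H^3\big/\min_{x\notin\mathcal U}N_x},$$

where an empty minimum is $\infty$. Set $\psi_X=0$.

**Lemma 6 (One round).**

(a) The round uses between $2T$ and $\tilde O(T)$ episodes. Its regret is $\lesssim T(\gamma+\mathrm{err}(Q))+\Gamma$.

(b) The round accepts if $D=X$. It also accepts if some $m$ satisfies $D\ge8C\max\{m,\zeta^{-2}\}$ and $\psi_m\le\bar\zeta\gamma$.

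(c) We have $\mathrm{err}(Q')\le H$. If the round accepts, then for all $m$,

$$\mathrm{err}(Q')\le\tfrac14\mathrm{err}(Q)+\tilde O\left(\gamma+\psi_m+\zeta H\sqrt{\frac{\min\{Cm,X\}}T}+\frac\Gamma T\right).$$

*Proof of (a).* Lemmas 1 and 3 cover Step 1 and the replay. By item 4 and $|E|\ge zI$, each cell and level uses at most

$$\frac{2LI}\ell\Big(\frac{16\ell k}q+1\Big)\le\frac{32L\gamma T}g+2LX$$

episodes. By (2), a policy in $\Pi_g$ has $\langle d^\pi,\Delta\rangle\le6g+3J$. Its gap is therefore at most $\min\{H,\,c(g+J+\mathrm{err}(Q))\}$. Multiply these bounds and use $g\ge\gamma$, $X\le T$ and $XH\le\Gamma$.

*Proof of (b).* If $D=X$, there are no cells. Otherwise, let $\mathcal B$ consist of the $m$ most biased triples. If $\psi_m\le H$, then $N_x\ge H$ outside $\mathcal B\cup\mathcal U$. Item 3 and $\sigma_x\ge\sqrt H$ then give

$$|\theta_x|\le L^3\sigma_x\psi_m/H^{3/2}\qquad\text{for active }x\notin\mathcal B\cup\mathcal U.\tag{4}$$

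Under the hypotheses of (b), $\psi_m\le\bar\zeta\gamma\le H$. So at most $m$ triples of any cell have $|\theta_x|>\eta$. By (3), $\omega\ge\max\{m,\zeta^{-2}\}$, and (T1) and (T2) follow. Finally, $\sum_Gy_x\le m+2z\eta^2/u_\ell^2$, so item 7 gives (T3).

*Proof of (c).* Put $\beta_x=\min\{|\theta_x|,\,6\sigma_x\sqrt{L/k(x)}\}$ for active $x$, and $\beta_x=0$ otherwise. The projection interval contains $P_xV$, so $|v(x)-P_xV|\le\beta_x$. Clipping $Q'$ cannot increase its Bellman error $\mathcal E'$. Item 6 and the AM–GM inequality give

$$|\mathcal E'(x)|\le\beta_x+\frac{\mathbb V_x(V'-V)}{HL}+\frac{c\,b(x)}L.$$

This also holds for inactive $x$, where $b(x)/L\ge H$. Apply (2), and apply Lemma 1 to both $Q$ and $Q'$. For every deterministic $\pi$, this yields

$$\langle d^\pi,|\mathcal E'|\rangle\le3\langle\mu^\pi,\beta\rangle+\frac cL\big(\mathrm{gap}(\pi)+\mathrm{err}(Q)+\mathrm{err}(Q')+J\big).\tag{5}$$

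Active triples have $\beta_x\le c\sigma_x/\sqrt{HL}$. By (1), $\langle\mu^\pi,\beta\rangle\le cH/\sqrt L$, so (5) gives $\mathrm{err}(Q')\le H$. For the remaining claim we may therefore assume $\psi_m\le H$.

Suppose the round accepts. Fix $\pi$ and let $g$ be the smallest value with $\pi\in\Pi_g$. By Lemma 1,

$$g\le\gamma+2\langle\mu^\pi,\Delta\rangle\le\gamma+3\,\mathrm{gap}(\pi)+4\,\mathrm{err}(Q).\tag{6}$$

Four classes of active triples contribute little to $\langle\mu^\pi,\beta\rangle$.

- On $\mathcal U$, AM–GM gives $\beta_x\le\gamma\sigma_x^2/H^2+cb(x)/L$. By (1) and (2), these contribute at most $c\gamma+c(g+J)/L$.
- Triples with $\mu^\pi(x)<2\gamma/(XH)$ contribute at most $2\gamma$.
- Triples outside $\mathcal B\cup\mathcal U$ contribute $\lesssim\psi_m$, by (4) and (1).
- Triples with $|\theta_x|\le2L^3\bar\zeta\sigma_x\gamma/H^{3/2}$ contribute $\lesssim\gamma$, by (1).

Every other active triple lies in

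$$F=\{x\in Z_\pi\cap E\cap\mathcal B:|\theta_x|>2\eta\}$$

for one of at most $L^3$ cells with this $g$. Fix such a cell. Lemma 4 gives $|F|\le\bar m:=\min\{m,2z\}$. On $F$ we have $\mu^\pi(x)<2q$ and $\beta_x\le\min\{|\theta_x|,2u\}$.

For $y\in(0,2]$, choose a power of two $\ell\in[16/y^2,32/y^2)$. Every $x\in F$ with $|\theta_x|>yu$ is $\ell$-bad. Integrating Lemma 5 over $y$ gives

$$\sum_F\beta_x\lesssim u\int_0^\infty\min\Big\{\bar m,\ \frac{\sqrt z+\omega}{y^2}+\frac{\zeta^2\omega}{y^4}\Big\}\,dy\le2u\Big[\sqrt{\bar m(\sqrt z+\omega)}+\bar m^{3/4}(\zeta^2\omega)^{1/4}\Big].$$

Now use (3), $\bar m\le2z$, and $\omega^{-1/2}\le\zeta$ from (T1):

$$\Big(q\sum_F\beta_x\Big)^2\lesssim\frac{g\gamma}{\omega z}\Big[\bar m\sqrt z+\bar m\omega+\bar m^{3/2}\zeta\sqrt\omega\Big]\lesssim g\gamma\Big(1+\zeta\sqrt{\bar m/\omega}\Big).$$

By (3), $\bar m/\omega\le c\min\{Cm,X\}/D$. By AM–GM, all these cells together contribute at most

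$$\frac gL+\tilde O\Big(\gamma+\zeta H\sqrt{\min\{Cm,X\}/T}\Big).$$

Insert these contributions, (6) and the bound on $J$ into (5). The coefficients of $\mathrm{gap}(\pi)$, $\mathrm{err}(Q)$ and $\mathrm{err}(Q')$ are all at most $c/L$. Subtract $\mathrm{gap}(\pi)/2$, maximize over $\pi$, and rearrange. ∎

## Appendix C. Proof for the Regret Upper Bounds

By Lemma 6(c), the condition $\mathrm{err}(Q)\le H$ holds inductively. A union bound makes all rounds good with probability at least $1-\delta$. We analyze an interrupted last round as if it were completed.

**Proof of Theorem 2.** If $K\le T_0$, the regret is at most $HT_0\lesssim\Gamma$. Otherwise, every round has $T\le K$, by Lemma 6(a).

At most $2KH/\tau_*$ triples have $N_x<\tau_*/2$, and the initial choice of $D$ puts them all in $\mathcal U$. Hence $\psi_m\le H^2\nu_{(m+1)}+\sqrt{2H^3/\tau_*}$. When $D<X$, the last term is at most $\gamma/2$.

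By Lemma 6(b), rejection therefore implies $D<8C\max\{m,\zeta^{-2}\}$ or $D<4KH^2\nu_{(m+1)}^2$. So throughout the run,

$$D\le\min\Big\{X,\ c\big(Cm+C\zeta^{-2}+KH^2\nu_{(m+1)}^2+KH/\tau_*+1/K\big)\Big\}.$$

Let $\mathcal R$ be the expression inside $\tilde O$ in the theorem. Then $\gamma T\le H\sqrt{DK}\le c\mathcal R$. At each acceptance, Lemma 6(c) gives

$$2T\,\mathrm{err}(Q')\le\tfrac12T\,\mathrm{err}(Q)+\tilde O(\mathcal R).$$

Initially $T_0\,\mathrm{err}(0)\lesssim\Gamma$, so $T\,\mathrm{err}(Q)\lesssim\mathcal R$ in every round. By Lemma 6(a), each of the at most $L$ rounds has regret $\lesssim\mathcal R$. ∎

**Proof of Theorem 1.** Suppose $\Gamma\le H\sqrt{XK}$. Theorem 2 with $\zeta=1$ gives the second branch. Taking $m=X$ gives the first, since $C\le X$ and $\tau_*\ge KH/X$.

If $\Gamma>H\sqrt{XK}$, the first branch is the smaller one. Zhang et al. (2024, Theorem 1) prove regret $\tilde O(\sqrt{H^3SAK})$ with high probability for every $K\ge1$. Their regret is measured at the realized initial states, which changes it by $\tilde O(H\sqrt K)$ by Azuma's inequality. ∎

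**Proof of Corollary 1.** Use the source samples of $(s,a)$ for every triple $(h,s,a)$. This is valid because Lemma 2 does not require independence of source samples across triples.

Run Algorithm 2 with $\zeta=H^{-1/2}$ and initial budget $8KH^2/\tau_*+1/K$. As soon as $D>SA$, switch permanently to the algorithm of Zhang et al. (2021), whose regret in this model is $\tilde O(H\sqrt{SAK}+HS^2A)$ with high probability.

A set of $m$ pairs corresponds to $mH$ triples, and at most $2KH^2/\tau_*$ triples have count below $\tau_*/2$. The preceding argument now gives

$$D\le\bar D:=cH\big(C(m+1)+KH^2\nu_{(m+1)}^2+KH/\tau_*\big).$$

Apply Lemma 6(c) with index $mH$ and also with index $X$. In the latter case, $\zeta H\sqrt{X/T}=H\sqrt{SA/T}$. The regret before the switch is thus $\lesssim H\sqrt{K\min\{SA,\bar D\}}+\Gamma$. A switch occurs only if $\bar D>SA$, so the remaining regret obeys the same bound. ∎

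## Appendix D. Proof for the Sample Complexity Upper Bound

We prove Theorem 3. Every round has $T\ge T_0$. We claim that each round starts with $\mathrm{err}(Q)\le2\epsilon'$, which is true initially.

Since $\zeta H\sqrt{X/T}=\gamma$, Lemma 6(c) with $m=X$ shows that an accepted round has

$$\mathrm{err}(Q')\le\epsilon'/2+\tilde O(\gamma+\Gamma/T)\le\epsilon',$$

provided that $c_1$ is large enough. We fix $c_0$ after $c_1$. This proves the claim, and Lemma 1 shows that the output is $\epsilon$-optimal.

We always have $\epsilon'\ge\epsilon/8$. If $D<X$, then $D\ge\Gamma\epsilon/H^2$, so $T\lesssim H^2D/\epsilon^2$ and $\zeta\gamma\gtrsim\epsilon\sqrt{D/X}$. If also $D\ge j$, every count outside $\mathcal U$ is at least $N_{(j+1)}$. By Lemma 6(b), no rejection occurs once

$$D\ge\max\Big\{\sqrt{8CX},\ 8Cm,\ j,\ L^cX\big(H^4\nu_{(m+1)}^2+H^3/N_{(j+1)}\big)/\epsilon^2\Big\}.$$

There are at most $L$ rounds, each using $\tilde O(H^2D/\epsilon^2+\Gamma/\epsilon)$ episodes. The theorem follows. ∎

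## Appendix E. Proof for the Minimax Regret Lower Bound

We use $\mathrm{KL}(\mathrm{Ber}(\frac12),\mathrm{Ber}(\frac12+\alpha))\le4\alpha^2$ for $|\alpha|\le\frac14$, and the following standard argument.

**Lemma 7.** Consider a family of instances indexed by one special arm, out of $n\ge2$, at each of several sites. Assume the following.

- An episode visits site $j$ at most once, with probability $p_j$ under every policy and instance, and takes at most one arm there.
- Each visit that misses the special arm adds at least $\Delta_0$ to the regret.
- Making one neutral arm special changes one target transition by KL divergence at most $\kappa$, and the law of the offline data by at most $\kappa'$.

If $\kappa'+\kappa Kp_j/n\le1/8$ for all $j$, then some instance has expected regret at least $\frac14K\Delta_0\sum_jp_j$.

*Proof.* Fix $j$ and the special arms elsewhere. Let $\mathbb P_0$ be the law of the data when all arms at $j$ are neutral, and $\mathbb P_a$ the law when $a$ is special. The chain rule gives $\frac1n\sum_a\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le1/8$.

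Let $f_{k,a}$ be the probability that the policy of episode $k$ takes $a$ on a visit to $j$. In our constructions it depends only on that policy. Pinsker's and Jensen's inequalities give $\frac1n\sum_a\mathbb E_af_{k,a}\le\frac1n+\frac14\le\frac34$. Average over the family and sum over $j$ and $k$. ∎

**Chain instances.** Start uniformly on $S-2$ states. At each step, the agent stays with probability $1-1/H$. It moves to each of a good and a bad absorbing state with probability $1/(2H)$. Only the good state gives reward, one per step.

The sites are the pairs $(h,s)$ with $h\le H/2$ and $s$ non-absorbing. The arms are the actions. A special action moves probability $\alpha/H$ from the bad state to the good one. The coverability is at most $3AH$, and

$$p_j\in[\tfrac1{2S},\tfrac2S],\qquad\Delta_0=\alpha/2,\qquad\kappa=4\alpha^2/H.$$

Lemma 7 gives regret $\Omega(KH\alpha)$ in both of the following cases.

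- Let the source be neutral and $\alpha=\min\{H\nu/2,\sqrt{X/(64K)}\}$. All biases are at most $\nu$, and $\kappa'=0$. The regret is $\Omega(\min\{KH^2\nu,H\sqrt{XK}\})$.
- Let the source equal the target and $\alpha=\sqrt{H/(64\tau_*)}$, where $\tau_*=N+K/(SA)$. Then $\kappa'=N\kappa$, and the regret is $\Omega(KH\sqrt{H/\tau_*})$.

**Tree instances.** We use the tree and waiting devices of Domingues et al. (2021). Let $w$ be the largest power of two not exceeding $C/(4AH)$, and let $M=\min\{m,\lfloor X/C\rfloor\}$. Then $wM\le S/4$.

A deterministic binary tree leads to $w$ leaves. At a leaf, action 1 waits and every other action *launches*. Launching is possible up to step $\lfloor H/2\rfloor$, which leaves at least $H/4$ launch times. Every route ends in a good or a bad absorbing state by step $\lfloor H/2\rfloor+2$. The only reward is one per step in the good state from that step on, for a total of $H'\ge H/4$.

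Take $M$ copies of this tree and start uniformly at their roots. This needs at most $wM+2\le S$ states per step, and the coverability is at most $AH(w+2)\le C$.

The copies are the sites. An arm consists of a leaf, a launch time and a launching action, so $C/64\le n\le C$. Neutral arms, and waiting to the end, reach the good state with probability $\frac12$. A special arm reaches it with probability $\frac12+\alpha$, where $\alpha=\sqrt{nM/(32K)}\le\frac14$.

Let the source be neutral, so that only $M\le m$ triples are shifted. Lemma 7 applies with $\kappa=4\alpha^2$, $\kappa'=0$ and $\Delta_0=\alpha H'$. It gives regret $\Omega(H\sqrt{K\min\{Cm,X\}})$.

The largest of the three lower bounds proves Theorem 4. ∎

## Appendix F. Proof for the Trade-off and Sample Complexity Lower Bounds

**Hard instances.** Use a single tree from Appendix E. An *option* is a leaf together with a launch time, so there are $O\ge C/(32A)$ options.

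Launching leads uniformly to one of $M$ *contexts* belonging to that option. Every action at a context reaches the good state with probability $\frac12$. The *safe route*, which waits to the end, reaches it with probability $\frac12+\frac\alpha4$, where $\alpha\le\frac14$. There are at most $w+wM+2\le S$ states per step. The coverability is at most $AH(2w+2)\le C$, whatever the success probabilities.

This MDP is the source, and we call it the *null* when it is also the target. Under the null, every option has gap $\Delta_0=\alpha H'/4$.

For an option $i$, define a random alternative target. Independently at each of its contexts, choose a uniform action and a uniform sign, and change the success probability of that action to $\frac12\pm\alpha$. This shifts $M$ triples.

With probability at least $\frac12$, at least half of the signs are positive. We then call the alternative *favourable*. In that case option $i$ can earn at least $H'/2+2\Delta_0$, so every other route has gap at least $\Delta_0$.

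**Lemma 8.** Let $M\ge A^2/4$ and $n_0=A\sqrt M/(128\alpha^2)$. Stop any algorithm just before its number of visits to option $i$ exceeds $n_0$. The laws of the stopped history under the null and under the random alternative are within total variation distance $1/8$.

*Proof.* Consider a visit to a context that has been seen $k$ times before. Let $\Lambda_a^\pm$ be the likelihood ratio of those $k$ outcomes when action $a$ has success probability $\frac12\pm\alpha$, relative to the null.

The posterior factorizes over contexts. If the learner now takes $a$, the predictive success probability under the random alternative is $\frac12+\xi$, where

$$\xi=\alpha\,\frac{\Lambda_a^+-\Lambda_a^-}{\sum_{a'}(\Lambda_{a'}^++\Lambda_{a'}^-)}.$$

Since $\Lambda_{a'}^+\Lambda_{a'}^-\ge(1-4\alpha^2)^k\ge e^{-8\alpha^2k}$, the denominator is at least $2Ae^{-4\alpha^2k}$. The squared numerator is at most $2\Phi$, where $\Phi=\sum_{a',\pm}(\Lambda_{a'}^\pm-1)^2$.

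Work under the null and condition on the i.i.d. sequence of contexts of option $i$. If the algorithm stops early, extend the run by arbitrary visits. Whatever action is taken, a visit increases $\Phi$ in expectation by

$$4\alpha^2\sum_\pm(\Lambda_a^\pm)^2\le8\alpha^2(\Phi+2).$$

Hence $\mathbb E\Phi\le2(e^{8\alpha^2k}-1)\le16\alpha^2ke^{8\alpha^2k}$. The visit therefore contributes at most

$$4\,\mathbb E\xi^2\le32\alpha^4ke^{16\alpha^2k}/A^2$$

to the KL divergence.

At the $t$-th visit to the option, $k\sim\mathrm{Bin}(t-1,1/M)$. Since $16\alpha^2\le1$ and $t\le n_0\le M/(64\alpha^2)$, we have $\mathbb E[ke^{16\alpha^2k}]\le8(t-1)/M$. By the chain rule, the total divergence is at most $128\alpha^4n_0^2/(MA^2)=1/128$. Pinsker's inequality finishes the proof. ∎

Let $T_i$ denote the number of episodes that use option $i$.

**Proof of Theorem 5.** Set $\alpha=\min\{1/4,\ OA\sqrt MH'/(4096B)\}$. Then

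$$K\Delta_0=\Omega\big(\min\{HK,\ H^2KC\sqrt M/B\}\big).$$

If $B\ge K\Delta_0/16$, we are done, because $R\ge B$.

Otherwise, as in Lattimore (2015), take the least explored option $i$ under the null. It satisfies

$$\mathbb E_0T_i\le\frac{B}{O\Delta_0}\le\frac18\min\{n_0,K/2\}.$$

The event $\{T_i\le\min\{n_0,K/2\}\}$ thus has null probability at least $7/8$. It is determined by the stopped history, so by Lemma 8 it has probability at least $3/4$ under the random alternative.

With probability at least $1/4$, this event occurs and the alternative is favourable. Hence $R\ge\frac14\cdot\frac K2\cdot\Delta_0$. ∎

**Proof of Theorem 6.** Take $M=\lfloor X/C\rfloor$ and $\alpha=12\epsilon/H'\le1/4$, so that $\Delta_0=3\epsilon$. Under the null, an $\epsilon$-optimal policy takes the safe route with probability at least $2/3$. No such policy is $\epsilon$-optimal under a favourable alternative.

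Suppose that $\mathbb E_0T_i\le n_0/8$ for some $i$. Consider the event that the algorithm stops with $T_i\le n_0$ and returns a policy that takes the safe route with probability at least $2/3$. Its null probability is at least $0.9-1/8$. By Lemma 8, its probability under the random alternative is at least $0.65$. Correctness bounds the same probability by $0.5+0.1$, a contradiction.

The expected number of episodes under the null is therefore at least $On_0/8=\Omega(H^2\sqrt{CX}/\epsilon^2)$. ∎
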